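# Consensus in Equilibrium: Which Networks Can Decide Fairly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which networks can reach a fair consensus when a large coalition tries to steer the decision? We consider binary consensus with uniform inputs in synchronous networks of known topology. Agents are computationally unbounded, and coalitions communicate only over the network links. Let $w$ be the largest of three numbers: the treewidth, the length of a longest isometric cycle, and the maximum number of internally disjoint paths of length at least two between two agents. We show that coalitions of size $\lfloor w/3\rfloor$ can be held to an arbitrarily small bias. Conversely, against every protocol, at most $2^{O(w^4\log w)}$ agents can force one of the two values with probability arbitrarily close to one, however large the network is. Thus a family of networks withstands unboundedly large coalitions, with arbitrarily small bias, *iff* $w$ is unbounded on it. An exponential dependence on $w$ is unavoidable. For networks of bounded degree the characterization also holds for exact equilibria. Finally, we show that the equivalence between deterministic $(n-1)$-resilient consensus and Resilient Input Sharing does not extend to randomized protocols, answering a question of Afek, Harel, Jacob-Fanani and Sulamy.

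## 1 Introduction

An agent that prefers one decision value to another has a reason to cheat in a consensus protocol. A protocol is a $t$-resilient equilibrium if no coalition of up to $t$ agents gains by doing so. In a synchronous ring or complete network of odd size, with uniform inputs, binary consensus has an $(n-1)$-resilient equilibrium [2, 3]. The protection comes from timing: the coalition must commit to its inputs before it can learn the input of the honest agent.

Afek, Harel, Jacob-Fanani and Sulamy [3] isolated this requirement as the Resilient Input Sharing (RIS) problem. For odd $n$ and uniform inputs, they showed that deterministic $(n-1)$-resilient consensus is possible exactly on the topologies where deterministic RIS is. They asked whether the same holds for randomized protocols. Their result also leaves a more basic question: *which* topologies withstand large coalitions?

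In this paper we show that there are exactly three sources of resilience: large treewidth, a long isometric cycle, and two agents joined by many disjoint paths. The first two generalize the complete network and the ring. The third uses non-malleable secret sharing, and leaves an arbitrarily small bias. If a network has none of the three, then a coalition whose size does not depend on $n$ can dictate one of the two decisions. This holds for all protocols, including randomized ones with no bound on the number of rounds.

Resilience is not monotone in the set of links, and high connectivity does not ensure it. Start with a ring and add agents that are adjacent to everyone. With one such agent, a coalition of constant size breaks every protocol. With two, coalitions of size $n-4$ can be held to an arbitrarily small bias. With three, and $n$ odd, there is an exact $(n-1)$-resilient equilibrium.

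The main difficulty is the impossibility result. The coalition suffers the same link delays as everyone else, and it must lead *all* honest agents to the same value. Enlarging it does not obviously help, since a larger coalition takes longer to coordinate. We show how to grow a coalition while keeping its relevant delays bounded, even when degrees are unbounded.

### 1.1 Our Contributions

All results are for the model of Section 2, with $w$ as in the abstract.

- **(§3)** If $n$ exceeds a bound $t^+=2^{O(w^4\log w)}$, then in every consensus protocol some coalition of at most $t^+$ agents can force some value with probability arbitrarily close to one.
- **(§4)** Coalitions of size $\lfloor w/3\rfloor$ can be held to an arbitrarily small bias. The protocols for treewidth and for isometric cycles are exact equilibria. Some networks withstand coalitions of size $2^{\Omega(w)}$ with arbitrarily small bias.
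- **(§5)** A network of five agents has randomized RIS but no exact $(n-1)$-resilient equilibrium for consensus. A network of seven agents has a randomized exact $(n-1)$-resilient equilibrium but no deterministic one.

### 1.2 Related Work

Abraham, Dolev and Halpern [1] gave resilient protocols for fair leader election in rings and complete networks. Knowledge sharing and consensus were treated in [2], the role of knowing $n$ in [4], and crash failures in [11].

The closest impossibility result is due to Yifrach and Mansour [17]. They show that $k$ agents can bias leader election in an *asynchronous* network that can be partitioned into connected parts of size at most $k$ arranged as a tree. Their argument does not apply to synchronous networks. A ring splits into two such parts of size at most $\lceil n/2\rceil$, and yet withstands $n-1$ cheaters. We know of no earlier characterization of synchronous topologies in this model.

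We borrow several ideas. Security from signal delays is the basis of relativistic coin tossing [13, 14]. Our attack ends with the classical fact that two parties who speak in turns cannot toss a fair coin (see [15]). Its graph theory builds on connected treewidth [8, 12]. Letting a set of agents act as one player goes back to Bracha [6]. Sending shares of an input along different routes appears in [3, 4]. Our random decoding functions follow the probabilistic construction of non-malleable codes and extractors [7, 9], and Section 5 uses the linearity test of [5].

## 2 Model

We follow the synchronous model of [3]. The network is a connected graph $G=(V,E)$ with $n\ge3$ agents, and it is known to all of them. In each round every agent sends a finite, possibly empty, message on each of its links. The message depends on the agent's input, its private random tape, and the messages it received in earlier rounds. Message length and computation are not restricted.

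The inputs $I_i$ are independent uniform bits. Agent $i$ may irrevocably decide on $D_i\in\{0,1,\bot\}$. In a *consensus protocol*, if all agents follow it, then with probability one they all decide on the same bit $D$, and $D$ is the input of some agent. Such an outcome is *legal*.

Utilities lie in $[0,1]$. On legal outcomes they depend only on $D$. They satisfy Solution Preference: no other outcome is better than a legal one.

### 2.1 Coalitions

A coalition is a set $C\subsetneq V$, and agents outside it are *honest*. The coalition chooses a deviation in advance, which may depend on its members' inputs and on shared randomness. During the run its members communicate only over links, one hop per round. Throughout, $t\le n-1$.

**Definition 2.1 ($t$-resilient equilibrium).** A protocol is an (exact) $t$-resilient equilibrium if no coalition of size at most $t$, for any utilities and any inputs of its members, has a deviation that increases the expected utility of every member.

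Let $F_b(C)$ be the supremum, over the deviations of $C$, of the probability that all honest agents decide $b$. It does not depend on the inputs of $C$. Since members can run the protocol on freshly drawn inputs, $F_b$ is monotone in $C$ and $F_b(C)\ge P[D=b]$.

**Definition 2.2 (Resilience of a network).** A consensus protocol is *$(t,\varepsilon)$-fair* if $P[D=1]=\frac12$ and $F_b(C)\le\frac12+\varepsilon$ for both $b$ and all $|C|\le t$. The *resilience* $\mathrm{res}(G)$ is the largest $t$ such that $G$ has a $(t,\varepsilon)$-fair protocol for every $\varepsilon>0$.

**Lemma 2.3.**

1. In a $(t,\varepsilon)$-fair protocol, no member of a coalition of size at most $t$ gains more than $2\varepsilon$ from a deviation. In particular, a $(t,0)$-fair protocol is a $t$-resilient equilibrium.
2. In a $t$-resilient equilibrium with $t\ge2$, we have $F_b(C)=P[D=b]\in(0,1)$ for both $b$ and all $|C|\le t$.

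*Proof.* (1) Suppose the member prefers $b$. A deviation achieves $b$ with probability at most $\frac12+\varepsilon$. For any inputs of $C$, honest play is legal and achieves $b$ with probability at least $1-F_{1-b}(C)\ge\frac12-\varepsilon$.

(2) By monotonicity assume $|C|\ge2$. Let $s$ be an input vector of $C$ that contains both bits, so that either unanimous decision is legal. Considering members who all prefer $b$ gives $F_b(C)\le P[D=b\mid s]$. Hence $F_0(C)+F_1(C)\le1$, and so $F_b(C)=P[D=b]$. Both probabilities are positive, since all inputs may be equal. ∎

### 2.2 Notations

- $N(X)$ is the set of agents outside $X$ that have a neighbor in $X$.
- $d$ is the distance in $G$, and $d_X$ is the distance in $G-X$.
- The *latency* of $X$ is the maximum of $d_X(u,u')$ over $u,u'\in N(X)$.
- $\mathrm{tw}$ is the treewidth of $G$.
- $\ell$ is the length of a longest *isometric* cycle, that is, a cycle whose distances agree with those of $G$. For a tree we set $\ell=2$.
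- $\kappa$ is the largest number of internally disjoint paths of length at least two that join the same two agents.
- $w=\max\{\mathrm{tw},\ell,\kappa\}$ and $k=\mathrm{tw}\cdot\ell$.

A cycle that is not isometric is a sum modulo 2 of two shorter cycles. Hence the cycles of length at most $\ell$ generate the cycle space. Hamann and Weißauer [12, Theorem 2] proved that a graph with this property that is not a forest has a tree-decomposition of width at most $\mathrm{tw}\cdot(\ell-2)$ in which every bag is connected. We may therefore fix, for trees as well, a tree-decomposition $(T,(V_x)_{x\in T})$ with *connected bags of size at most $k$*.

For a connected set $S$, the nodes whose bags meet $S$ form a subtree, denoted $T_S$.

## 3 Necessary Conditions for Resilient Consensus

**Theorem 3.1.** Let
$$t^+=36k^6(1+\kappa k^2)^{72k^2}=2^{O(w^4\log w)}.$$
If $n>t^+$, then for every consensus protocol on $G$ there are a bit $b$ and a coalition $C$ with $|C|\le t^+$ and $F_b(C)=1$.

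With Lemma 2.3 this gives:

**Corollary 3.2.** Every network has $\mathrm{res}(G)<t^+$, and has no $t$-resilient equilibrium for consensus with $t^+\le t\le n-1$.

For example, wheels, ladders and any fixed power of a path have resilience bounded independently of $n$.

### 3.1 A Small Coalition Dictates the Decision

Let $X$ be a nonempty proper subset of $V$. An *output* of $X$ is a pair $(u,s)$, where $u\in N(X)$ and $s$ is a round. Its *value* is the tuple of messages that $X$ sends to $u$ in round $s$.

**Definition 3.3 (Forceable set).** An *environment* for $X$ specifies the messages that each $u'\in N(X)$ sends into $X$ in each round $r$, as a function of the values of the outputs $(u,s)$ with
$$s+d_X(u,u')<r.$$
The set $X$ is *$b$-forceable* if environments can make all agents of $X$, who follow the protocol, decide $b$ with probability arbitrarily close to one.

**Definition 3.4 (Gate).** Let $X,Y$ be disjoint nonempty sets with no edge between them. A *gate* between them is a pair of functions $p:N(X)\to[0,\infty)$ and $q:N(Y)\to[0,\infty)$ such that, for all $u,u'\in N(X)$ and $v,v'\in N(Y)$,
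$$d_X(u,u')\le p(u)+p(u'),\qquad d_Y(v,v')\le q(v)+q(v'),\qquad p(u)+q(v)\le d_{X\cup Y}(u,v).$$

Intuitively, $p$ and $q$ are the distances to an imaginary point through which all traffic between $X$ and $Y$ could be routed without delay.

We derive Theorem 3.1 from three lemmas, which are proved in Sections 3.2 and 3.3. Set $\lambda=3k$.

**Lemma 3.5.** If there is a gate between $X$ and $Y$, then in every consensus protocol $X$ is $0$-forceable or $Y$ is $1$-forceable.

**Lemma 3.6.** Let $B$ be nonempty with $\lambda^2|B|^2<n$. Suppose that every component of $G-B$ is $b$-forceable and has latency at most $\lambda$. Then $F_b(C)=1$ for some $C$ with $|C|\le\lambda^2|B|^2$.

**Lemma 3.7.** Every bag $S$ is contained in a set $B$ with $|B|\le2k^2(1+\kappa k^2)^{36k^2}$ such that, for every component $X$ of $G-B$:

1. The latency of $X$ is at most $\lambda$.
2. If a path of length less than $\lambda$ joins $N(X)$ to $S$, then a single vertex lies on all paths of length less than $3\lambda$ from $N(X)$ to $S$.

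*Proof of Theorem 3.1.* For each node $x$ of $T$, let $B_x$ be the set given by Lemma 3.7 for $V_x$. Note that $\lambda^2|B_x|^2\le t^+$. By Lemma 3.6 it suffices to find $x$ and $b$ such that all components of $G-B_x$ are $b$-forceable.

Suppose instead that for all $x$ and $b$ some component $X_x^b$ of $G-B_x$ is not $b$-forceable. This component is connected and avoids $V_x$, so its subtree lies in one component of $T-x$. Let $\pi_b(x)$ be the neighbor of $x$ in that component. We choose sets $X,Y$ as follows.

- If $\pi_0(x)\ne\pi_1(x)$ for some $x$, take $X=X_x^0$ and $Y=X_x^1$. They are separated by $V_x$.
- Otherwise $\pi_0=\pi_1$. Since $T$ is a finite tree, two adjacent nodes $x,y$ point at each other. Take $X=X_x^0$ and $Y=X_y^1$. They are separated by $V_x\cap V_y$.

In both cases the separator is disjoint from $X\cup Y$. Thus $X$ and $Y$ are disjoint and non-adjacent, and every path from $N(X)$ to $N(Y)$ meets $V_x$. Both sets have latency at most $\lambda$. We construct a gate between them, contradicting Lemma 3.5.

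If $d_{X\cup Y}(u,v)\ge\lambda$ for all $u\in N(X)$ and $v\in N(Y)$, then $p\equiv q\equiv\lambda/2$ is a gate.

Otherwise some path $Q$ in $G-X-Y$ of length less than $\lambda$ joins $N(X)$ to $N(Y)$. By Lemma 3.7(2), a vertex $h$ lies on every path of length less than $3\lambda$ from $N(X)$ to $N(Y)$. In particular, $h$ lies on $Q$. Set $p(u)=d_X(u,h)$ and $q(v)=d_Y(v,h)$. The first two gate conditions are triangle inequalities. Reaching $h$ through the ends of $Q$ shows that $p(u)+q(v)<3\lambda$, which gives the third condition when $d_{X\cup Y}(u,v)\ge3\lambda$. When $d_{X\cup Y}(u,v)<3\lambda$, a shortest $u$–$v$ path in $G-X-Y$ passes through $h$, and the third condition holds again. ∎

### 3.2 Proving Lemmas 3.5 and 3.6

*Proof of Lemma 3.5.* Let $W=V\setminus(X\cup Y)$. Fix the inputs and tapes of $W$ so that all agents still decide on a common bit with probability one. Let $\xi$ and $\zeta$ denote the inputs and tapes of $X$ and of $Y$, respectively.

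Give the output $(u,s)$ of $X$ the *stamp* $s+p(u)$, and the output $(v,s')$ of $Y$ the stamp $s'+q(v)$. List all outputs by nondecreasing stamp, breaking ties in a fixed way. Let $Z_1,Z_2,\dots$ be their values in the honest run.

**The list is a two-party protocol.** What $u'\in N(X)$ sends into $X$ in round $r$ is obtained by simulating $W$. It is a fixed function $\Phi_{u',r}$ of the outputs $(z,s)$, of $X$ or of $Y$, that satisfy $s+d_{X\cup Y}(z,u')<r$. By the third gate condition, every output $(v,s')$ of $Y$ among these satisfies
$$s'+q(v)+p(u')<r. \tag{1}$$
By induction on $r$, the state of $X$ after round $r$ is therefore a function of $\xi$ and of the outputs of $Y$ with stamp less than $r$. In particular, each output of $X$ is a function of $\xi$ and of outputs of $Y$ that precede it in the list. The symmetric statement holds for $Y$. So $Z_1,Z_2,\dots$ is the transcript of a protocol between two players, holding $\xi$ and $\zeta$, who speak one at a time.

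**A cheating player is an environment.** Take any deterministic strategy for player $Y$, which chooses each of its values from the preceding part of the list. Feed $X$ the messages $\Phi_{u',r}$, with the outputs of $Y$ computed by this strategy. Then $X$ behaves exactly as player $X$ does against the strategy.

We check the timing condition of Definition 3.3. It holds for the outputs of $X$ that are arguments of $\Phi_{u',r}$, because $d_X\le d_{X\cup Y}$. Any other output $(u,s)$ of $X$ that is needed precedes some $(v,s')$ satisfying (1). Then
$$s+d_X(u,u')\le s+p(u)+p(u')\le s'+q(v)+p(u')<r.$$
So this is an environment for $X$. In the same way, a strategy for player $X$ gives an environment for $Y$.

**One player can force.** Let $z$ be a finite prefix of the transcript that has positive probability. The event that $z$ occurs is a condition on $\xi$ together with a condition on $\zeta$. Hence $\xi$ and $\zeta$ are independent given $z$.

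Let $\alpha(z)$ be the infimum, over the strategies of player $Y$ after $z$, of the probability given $z$ that not all of $X$ decides $0$. Let $\beta(z)$ be the infimum, over the strategies of player $X$ after $z$, of the probability given $z$ that not all of $Y$ decides $1$.

Suppose that player $X$ sends the next value $Z$. Then $\alpha(z)\le E[\alpha(zZ)\mid z]$, since $Y$ may choose its strategy after seeing $Z$. Also $\beta(z)\le\beta(zZ)$ for every possible value of $Z$, since a cheating $X$ may send that value. Therefore
$$\alpha(z)\beta(z)\le E[\alpha(zZ)\beta(zZ)\mid z].$$
By symmetry this also holds when $Y$ speaks next.

Fix a round $r$. Let $A_r$ be the event that all of $X$ has decided $0$ by round $r$, and let $B_r$ be the event that all of $Y$ has decided $1$ by round $r$. Let $\bar Z$ be the prefix consisting of all outputs with stamp less than $r$. Given $\bar Z$, the event $A_r$ depends only on $\xi$, and $B_r$ only on $\zeta$. Thus
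$$\alpha(\varnothing)\beta(\varnothing)\le E[\alpha(\bar Z)\beta(\bar Z)]\le E\big[P[\neg A_r\mid\bar Z]\,P[\neg B_r\mid\bar Z]\big]=P[\neg A_r\wedge\neg B_r].$$
The right side tends to $0$ as $r\to\infty$, because all agents eventually decide on a common bit. Hence $\alpha(\varnothing)=0$ or $\beta(\varnothing)=0$. ∎

**Remark.** Lemma 3.5 already restricts the one-against-all case. Suppose agents $i,j$ have latencies $\delta_i,\delta_j$ and $d(i,j)\ge2+(\delta_i+\delta_j)/2$. Then $p\equiv\delta_i/2$, $q\equiv\delta_j/2$ is a gate, so there is no $(n-1)$-resilient equilibrium. This excludes all hypercubes of dimension at least four.

*Proof of Lemma 3.6.* Consider each pair $u,u'\in B$ that lies in $N(X)$ for some component $X$ of $G-B$. Choose a shortest $u$–$u'$ path in $G$. It has length at most $\lambda$, so it meets at most $\lambda-1$ components. For each component $X$ that it meets and that has $u,u'\in N(X)$, also choose a shortest $u$–$u'$ path in $G-X$.

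Let $C$ consist of $B$ and all chosen paths. Then $|C|\le\lambda^2|B|^2$. For every component $X$ and all $u,u'\in N(X)$, the set $C$ contains a $u$–$u'$ path of length $d_X(u,u')$.

In every round, each member forwards all it knows to the adjacent members, in an extra field of its messages. So the value of the output $(u,s)$ of $X$ is known to $u'$ by the end of round $s+d_X(u,u')$. Members outside $B$ also run the protocol, on fresh uniform inputs, ignoring the extra field. The members of $B$ can now play a separate environment against each component. For any $\delta>0$, choose each environment to fail with probability at most $\delta/n$. Then all honest agents decide $b$ with probability at least $1-\delta$. ∎

### 3.3 Proving Lemma 3.7

We enlarge the bag by two operations. The first cuts off routes, and the second bounds the latency.

**Lemma 3.8.** Every connected set $S$ is contained in a connected set $S^+$ with $|S^+|\le(1+\kappa k^2)|S|$ such that each component of $G-S^+$ has at most one neighbor in $S$.

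*Proof.* Call a connected subset of $V\setminus S$ a *bridge* if it has at least two neighbors in $S$. Given disjoint bridges, assign to each of them a pair of its neighbors in $S$. The pairs used form a minor of $G$ on the vertex set $S$. This minor has treewidth at most $\mathrm{tw}$, so it has at most $\mathrm{tw}\cdot|S|\le k|S|$ edges. Each pair is used at most $\kappa$ times. Hence there are at most $\kappa k|S|$ disjoint bridges.

For each bridge $R$, the subtree $T_R\cap T_S$ is nonempty. If two bridges $R,R'$ intersect, then $T_R$, $T_{R'}$ and $T_S$ intersect pairwise, and so they have a common node. Hence at most $\kappa k|S|$ of the subtrees $T_R\cap T_S$ are pairwise disjoint. For subtrees of a tree the packing and piercing numbers are equal, so at most $\kappa k|S|$ nodes of $T_S$ meet them all.

Add the bags of these nodes to $S$. Each is connected and meets $S$, so the resulting set $S^+$ is connected. It meets every bridge, so no component of $G-S^+$ is a bridge. ∎

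**Lemma 3.9.** Every connected set $S$ is contained in a set $B$ with $|B|\le2k|S|$ such that each component of $G-B$ has latency at most $3k$.

*Proof.* Root $T$. For each vertex of $S$ choose a node whose bag contains it, and close the chosen set under lowest common ancestors. As is standard (see [10]), the closure $Q$ has at most $2|S|$ nodes, and each component of $T-Q$ has at most two neighbors in $Q$. Since $Q\subseteq T_S$, the union $B$ of the bags of $Q$ is connected.

Let $X$ be a component of $G-B$. The subtree $T_X$ lies in one component of $T-Q$. Hence $N(X)\subseteq U_1\cup U_2$ for two bags $U_1,U_2\subseteq B$. Bags are connected and have at most $k$ vertices. So we are done unless $U_1,U_2$ are disjoint and there are $u_1\in U_1\cap N(X)$ and $u_2\in U_2\cap N(X)$.

In that case, join $u_1$ to $u_2$ once through $X$ and once inside $B$. The resulting cycle has exactly one edge between $X$ and $U_1$. It is a sum of cycles of length at most $\ell$, so one of these has an odd number of such edges. The maximal segments of this short cycle outside $X$ have their ends in $U_1\cup U_2$. By parity, one segment joins $U_1$ to $U_2$. The latency of $X$ is therefore at most $2(k-1)+\ell\le3k$. ∎

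*Proof of Lemma 3.7.* Let $M=4\lambda^2=36k^2$. Set $S_0=S$ and $S_{r+1}=S_r^+$, and obtain $B$ by applying Lemma 3.9 to $S_M$. The size bound and property (1) follow.

For property (2), let $X_r$ be the component of $G-S_r$ that contains $X$, so $X_M\subseteq\dots\subseteq X_0$. The *level* of a vertex is the largest $r\le M$ such that it lies in $X_r$, or $-1$ if there is none. Thus $X$ has level $M$ and $S$ has level $-1$.

For $1\le r\le M$, say that an edge *jumps over $r-1$* if one end has level at least $r$ and the other has level at most $r-2$. The lower end is then a neighbor of $X_r$ outside $X_{r-1}$, so it lies in $S_{r-1}$. By Lemma 3.8, *all edges that jump over a given level have the same lower end*.

Suppose that a path of length less than $\lambda$ joins $N(X)$ to $S$. Prefixing a vertex of $X$ gives a walk from level $M$ to level $-1$ with at most $\lambda$ edges. One of these edges descends by more than $4\lambda$, and so it jumps over more than $3\lambda$ levels. Let $h$ be its lower end. A walk from $X$ to $S$ that avoids $h$ cannot jump over any of these levels, so it must visit each of them. Hence every path from $N(X)$ to $S$ that avoids $h$ has more than $3\lambda$ vertices. ∎

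## 4 Necessary and Sufficient Conditions for Resilient Consensus

We now show that each of the three parameters yields resilience.

**Theorem 4.1.** Every network satisfies
$$\lfloor w/3\rfloor\ \le\ \max\{\mathrm{tw}-1,\ \lfloor\ell/3\rfloor,\ \kappa-2\}\ \le\ \mathrm{res}(G)\ \le\ 2^{O(w^4\log w)}.$$
The bounds $\mathrm{tw}-1$ and $\lfloor\ell/3\rfloor$ are achieved by exact equilibria. There are networks with arbitrarily large $w$ and $\mathrm{res}(G)\ge2^{\Omega(w)}$.

The *connected treewidth* is the least width of a tree-decomposition with connected bags. It is bounded on a family of graphs iff both $\mathrm{tw}$ and $\ell$ are [8]. Since $\kappa$ is at most the maximum degree, Theorem 4.1 and Corollary 3.2 give:

**Corollary 4.2.** Resilience is unbounded on a family of networks *iff* at least one of $\mathrm{tw}$, $\ell$ and $\kappa$ is unbounded on it. A family of bounded degree has exact $t$-resilient equilibria for arbitrarily large $t$ *iff* its connected treewidth is unbounded.

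The three protocols share the following conventions. Agents ignore messages that the protocol does not call for, and replace missing or malformed ones by a default. Certain agents, called *heads*, compute one or more *results*. A head decides on its result, or on $\bot$ if it has two different results. Afterwards one fixed head broadcasts its decision, and the agents that are not heads adopt it.

In an honest run, every result is the XOR of the same odd number of inputs. This bit is uniform and equals one of those inputs. To prove fairness it therefore suffices to find, for each coalition, one honest head with a result that is uniform or nearly uniform.

### 4.1 Large Treewidth

**Lemma 4.3.** There is a $(\mathrm{tw}-1,0)$-fair protocol.

*Proof.* By Seymour and Thomas [16], there is a family of connected sets, any two of which intersect or are adjacent, such that no $\mathrm{tw}$ vertices meet them all. Choose a head in each set. If the number of distinct heads is even, discard all sets headed by one of them. Every coalition of size at most $\mathrm{tw}-1$ still misses a set.

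Each head splits its input into random XOR shares $z_X$, one for each set $X$ that it heads. These bits are independent and uniform. The protocol proceeds as follows.

1. In rounds $1,\dots,n$, the bit $z_X$ is spread along a spanning tree of $X$.
2. For every ordered pair of distinct sets $X,Y$, fix $x\in X$ and $y\in Y$ that are equal or adjacent. In round $n+1$, agent $y$ hands its copy of $z_Y$ to $x$.
3. These copies are passed inside $X$ to its head. The result of $X$ is their XOR with $z_X$.

If $X$ is entirely honest, then through round $n$ the bit $z_X$ affects only its own copies inside $X$. The values handed to $X$ in round $n+1$ are thus independent of $z_X$, and the result of $X$ is uniform. ∎

### 4.2 A Long Isometric Cycle

**Lemma 4.4.** There is a $(\lfloor\ell/3\rfloor,0)$-fair protocol.

*Proof.* For a tree the claim is trivial. Otherwise run the ring protocol of [1, 2] on an isometric cycle $Z$ of length $\ell$, whose agents are the heads. Each sends its input to its successor and then forwards what it receives, for $\ell-1$ rounds in all. The result is the XOR of the inputs on $Z$, omitting one fixed input if $\ell$ is even.

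Let $1\le|C|\le\ell/3$. For each component $K$ of $G[C]$ that meets $Z$, mark the arc of radius $|K|-1$ around one vertex of $K\cap Z$. Since $Z$ is isometric, this arc contains $K\cap Z$. At most $2|C|-1\le\ell-2$ vertices are marked. Choose an unmarked agent $i\in Z$ whose input is not omitted. It is honest.

Number the positions on $Z$ by $0,\dots,\ell-1$, starting from $i$. Two vertices $u,v\in K\cap Z$ lie in an arc that avoids $i$, so their positions differ by some $\Delta\le2|K|-2$. We have $d(u,v)=\min\{\Delta,\ell-\Delta\}$ and $\ell-\Delta>|K|-1\ge d(u,v)$. Hence $d(u,v)=\Delta$.

Information about $I_i$ travels only along forward edges of $Z$ and inside components of $G[C]$. Either way it needs at least one round for each position that it advances. So it needs $\ell$ rounds to return to $i$. The values that $i$ receives are therefore independent of $I_i$, and its result is uniform. ∎

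### 4.3 Many Paths Between Two Agents

Here an input is split into two shares that are sent to different places. XOR sharing is useless for this purpose, since a cheater at each place can cancel the share that it sees. We use a different random decoding function for each sender.

**Lemma 4.5.** Let $A,B,X_1,\dots,X_m$ be disjoint connected sets, with each $X_j$ adjacent to both $A$ and $B$. Suppose that $G[A]$ and $G[B]$ have diameter at most $\rho$, where $\rho<d(A,B)$. Then $\mathrm{res}(G)\ge m-2$.

*Proof.* After discarding a set if necessary, it suffices to treat odd $m$ and coalitions of size less than $m$. Fix $0<\varepsilon<1$. For large $N$ there are functions $\chi_1,\dots,\chi_m:[N]^2\to\{\pm1\}$ such that, for every $i$ and all functions $g_j,h_j:[N]\to[N]$,
$$\Big|\,E\Big[\chi_i(\alpha,\beta)\prod_{j\ne i}\chi_j\big(g_j(\alpha),h_j(\beta)\big)\Big]\Big|\le\varepsilon, \tag{2}$$
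where $(\alpha,\beta)$ is uniform in $[N]^2$. Indeed, choose all values of all $\chi_j$ independently at random. Given the $\chi_j$ with $j\ne i$, the expectation in (2) is an average of $N^2$ independent uniform signs. By Hoeffding's inequality, (2) fails with probability at most $2e^{-\varepsilon^2N^2/2}$. There are at most $mN^{2mN}$ conditions, so a union bound applies.

Taking $g_j,h_j$ constant in (2) shows that each sign of $\chi_i$ has density at least $(1-\varepsilon)/2$.

Each $X_j$ has a head, a fixed edge to $A$ and a fixed edge to $B$. Let $s=n+1$.

1. The head of $X_j$, with input $I$, draws $(\alpha_j,\beta_j)$ uniformly subject to $\chi_j(\alpha_j,\beta_j)=(-1)^I$. It spreads this pair inside $X_j$.
2. In round $s$, the set $X_j$ sends $\alpha_j$ to $A$ and $\beta_j$ to $B$.
3. In the next $\rho$ rounds, the $\alpha_j$ are spread inside $A$ and the $\beta_j$ inside $B$.
4. In round $s+\rho+1$, the two lists are reported to each $X_i$ over its fixed edges. They are then passed to its head.
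5. The head of $X_i$ multiplies its own sign by the signs $\chi_j$ of the reported pairs for $j\ne i$. Its result is $0$ if the product is $1$, and $1$ otherwise.

Some $X_i$ is entirely honest. Fix all inputs and randomness except those of its head. Before the reports, the only messages that leave $X_i$ are $\alpha_i$ and $\beta_i$. The value $\beta_i$ cannot affect an agent of $A$ before the end of round $s+d(A,B)\ge s+\rho+1$. So the report from $A$ is a function of $\alpha_i$ alone. Likewise, the report from $B$ is a function of $\beta_i$ alone.

The law of $(\alpha_i,\beta_i)$ has density at most $1/(1-\varepsilon)$ relative to the uniform law. By (2), the result of $X_i$ takes each value with probability at most $\frac{1+\varepsilon}{2(1-\varepsilon)}$. This tends to $\frac12$ as $\varepsilon\to0$. ∎

### 4.4 Completing the Proof

*Proof of Theorem 4.1.* The upper bound is Corollary 3.2. The first two lower bounds are Lemmas 4.3 and 4.4, whose protocols are exact equilibria by Lemma 2.3. For the third, apply Lemma 4.5 with $\rho=0$. Take $A$ and $B$ to be the two agents joined by $\kappa$ paths, and the $X_j$ to be the interiors of these paths.

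For the last claim, take two complete binary trees $A,B$ of depth $r$. Join corresponding leaves by disjoint paths of length $2r+1$. Lemma 4.5 with $\rho=2r$ gives $\mathrm{res}(G)\ge2^r-2$. The graph is series-parallel with maximum degree three, so $\mathrm{tw}\le2$ and $\kappa\le3$. Its diameter is $O(r)$ and its girth is $\Omega(r)$, so $\ell=\Theta(r)$. Hence $w=\Theta(r)$. ∎

## 5 Randomized Consensus Is Not Equivalent to RIS

We recall the RIS problem from [3]. An agent is an *$i$-knower* in a round if the information that $V\setminus\{i\}$ could have brought to it by the start of that round changes the distribution of $I_i$. A protocol solves RIS if it terminates with every agent knowing all inputs, and no agent $i$ receives new information from an $i$-knower.

Let $J_{h,m}$ consist of $h$ *hubs*, which are adjacent to all other agents, and $m$ *clients*, which are adjacent only to the hubs.

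**Theorem 5.1.**

1. For $m\ge3$, the network $J_{2,m}$ has a randomized protocol for RIS, but no $4$-resilient equilibrium for consensus.
2. Every network of odd size in which three agents are adjacent to all others has a two-round randomized $(n-1)$-resilient equilibrium for consensus.
3. For $m\ge4$, the network $J_{3,m}$ has no deterministic $(n-1)$-resilient equilibrium for consensus.

The network $J_{2,3}$ is 2-connected and has odd size, so the randomized version of [3, Theorem 5.1] is false. The network $J_{3,4}$ shows that randomization enlarges the class of topologies on which one agent can withstand all the others. Since $\mathrm{res}(J_{2,m})\ge m-2$, part 1 also shows that the bias in Lemma 4.5 cannot in general be made zero.

### 5.1 Two Hubs

*Proof of Theorem 5.1(1).* To solve RIS, every agent splits its input into two random XOR shares and gives one to each hub in round 1. A hub keeps the share that it gives to itself. In round 2 the hubs send all shares to everyone. At the start of round 2 no agent other than $i$ can know both shares of $I_i$, so there are no $i$-knowers.

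Now suppose that there is a $4$-resilient equilibrium, and let $\pi=P[D=1]\in(0,1)$. Consider any deviation by at most four agents under which the honest agents almost surely decide on a common bit. By Lemma 2.3(2), this bit is $1$ with probability exactly $\pi$.

Fix the inputs and tapes of the hubs so that all agents still almost surely decide on a common bit $D$. This is such a deviation, so $P[D=1]$ is still $\pi$. Let $H_r$ be the record of the clients' messages through round $r$. It determines the hubs' messages through round $r+1$. Given $H_r$, the inputs and tapes of different clients are independent.

A hub's decision is determined by some $H_r$, so $P[D=1\mid H_r]\to D$ almost surely. Take the first $r$ for which this conditional probability is not identically $\pi$, and a value $\tau$ of $H_{r-1}$ after which it is not. Given $\tau$, let $y_j=(\alpha_j,\beta_j)$ be the round-$r$ messages of client $j$ to hubs 1 and 2. The $y_j$ are independent, with supports $E_j$. The function
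$$f(y)=P[D=1\mid\tau,y]$$
on $\prod_jE_j$ has mean $\pi$ and is not constant.

**The deviations.** Let the hubs collude with a set $L$ of one or two clients. The hubs simulate these clients using shared randomness, and tell each other everything they receive. After round $r$ both hubs know $H_{r-1}$. In addition, hub 1 knows the values $\alpha_j$ of the honest clients, and hub 2 knows their values $\beta_j$.

If $H_{r-1}=\tau$, each hub replaces the round-$r$ messages it got from $L$ by values computed from what it knows. We only use rules under which the new pair of each $j\in L$ always lies in $E_j$. Let $y'$ be the altered vector. The hubs send the messages of round $r+1$ as dictated by $(\tau,y')$. After that round both know $y'$. They then redraw the inputs and tapes of $L$ conditioned on $(\tau,y')$, and continue honestly. The continuation is distributed as an honest run given $(\tau,y')$. Hence every such rule satisfies
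$$E[f(y')\mid\tau]=\pi. \tag{3}$$

A *move* of client $j$ is a pair $y_j,y_j'\in E_j$, and $\Delta_jf$ denotes the corresponding difference of $f$. It is a *1-move* if $\beta_j=\beta_j'$, and a *2-move* if $\alpha_j=\alpha_j'$. Hub 1 can make a 1-move on its own, and hub 2 can make a 2-move on its own.

**Mixed differences vanish.** Take a 1-move of $j$, a 2-move of $j'\ne j$, and a vector $z$ of pairs for the remaining clients. Let $L=\{j,j'\}$, and use the first pair of each move by default. Hub 1 either never makes its move, or makes it exactly when the honest $\alpha$-values agree with $z$. Hub 2 has the same two options with the $\beta$-values. The alternating sum of the four instances of (3) is $P[z\mid\tau]\,\Delta_j\Delta_{j'}f(z)=0$.

**Single differences vanish.** It follows that, for a 1-move of $j$, the function $\Delta_jf$ depends only on the $\alpha$-values of the other clients. Let $L=\{j\}$, and let hub 1 make the move exactly when these take given values. Comparing (3) for this rule and for never moving gives $\Delta_jf=0$. By symmetry the same holds for 2-moves.

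**All differences vanish.** View $E_j$ as the edge set of a bipartite graph. We have shown that $f$ depends on $y_j$ only through its connected component. Each hub can identify this component on its own. So for any move of $j$, both hubs can make it together, exactly when the other clients' pairs lie in given components. Again (3) gives $\Delta_jf=0$. Thus $f$ is constant, a contradiction. ∎

### 5.2 Three Hubs

With a third hub, the shares can carry a parity check that exposes a change made by one hub alone.

*Proof of Theorem 5.1(2).* Let $\varepsilon=1/100$ and let $N$ be large. Give the agents distinct primes $p_j\in[N,2N]$, and set
$$\Omega_j=\{y\in\mathbb Z_{p_j}^3:\ y_1+y_2+y_3=0\}.$$
We will choose functions $\chi_j:\Omega_j\to\{\pm1\}$, extended by $0$ outside $\Omega_j$. Call the three agents adjacent to all others hubs $1,2,3$.

In round 1, agent $j$ draws $y\in\Omega_j$ uniformly subject to $\chi_j(y)=(-1)^{I_j}$, and gives $y_h$ to hub $h$. In round 2, each hub reports all its shares to everyone. Agent $i$ multiplies its own sign by the values $\chi_j$ of the reported triples for $j\ne i$. It decides $0$, $1$ or $\bot$ according to whether the product is $1$, $-1$ or $0$. An honest run decides on the XOR of all inputs, which is legal because $n$ is odd.

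Let $i$ be the only honest agent, let $y$ be its triple, and fix the coalition's randomness. The report of hub $h$ on the other agents is $g_h(y_h)$ for some function
$$g_h:\mathbb Z_{p_i}\to\Gamma=\prod_{j\ne i}\mathbb Z_{p_j}.$$
If $i$ is itself hub $h$, then $g_h$ is constant. Let $\sigma_g(y)\in\{0,\pm1\}$ be the product of the values $\chi_j$ of the reported triples for $j\ne i$. It is nonzero iff $g_1(y_1)+g_2(y_2)+g_3(y_3)=0$.

Let $U$ be the uniform law on $\Omega_i$, under which any two coordinates are independent. There are $e^{O(nN\log N)}$ choices of $g$, while $|\Omega_i|\ge N^2$. As for (2), Hoeffding's inequality and a union bound let us choose the $\chi_j$ so that, for all $i$:

- $|E_U[\chi_i\sigma_g]|\le\varepsilon$ for every $g$.
- Each sign of $\chi_i$ occupies at least a third of every line $\{y\in\Omega_i:y_h=c\}$.

Taking $g=0$ shows that the true law $\mu$ of $y$ has density between $\frac1{1+\varepsilon}$ and $\frac1{1-\varepsilon}$ relative to $U$.

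Fix a bit $b$. Let $W$ be the set of triples $y$ on which $i$ decides $b$, and let $\gamma=U[\sigma_g=0]$. By Lemma 2.3 it suffices to show that $\mu[W]\le\frac12$.

**Case $\gamma\ge2\varepsilon$.** Here $U[W]\le(1-\gamma+\varepsilon)/2\le(1-\varepsilon)/2$, so $\mu[W]\le\frac12$.

**Case $\gamma<2\varepsilon$.** We first show, as in [5], that each $g_h$ is nearly constant. Fix $a\in\mathbb Z_{p_i}$, and let $x,z$ be independent and uniform. The triples that begin with $(x+a,z)$ and with $(x,z+a)$ are both uniform, and they have the same third coordinate. So with probability at least $1-2\gamma$,
$$g_1(x+a)-g_1(x)=g_2(z+a)-g_2(z).$$
Fixing the best $z$ gives a value $\varphi(a)$ with $P_x[g_1(x+a)-g_1(x)=\varphi(a)]\ge1-2\gamma$.

Since $6\gamma<1$, for any $a,a'$ some $x$ satisfies this equation for all three of $(x,a)$, $(x+a,a')$ and $(x,a+a')$. Thus $\varphi$ is a homomorphism from $\mathbb Z_{p_i}$ to $\Gamma$. The orders of these groups are coprime, so $\varphi=0$. Averaging over $a$ shows that $g_1$ equals a constant $c_1$ outside a set of density $\eta_1\le2\gamma$. Define $c_2,c_3$ and $\eta_2,\eta_3$ in the same way, and let $\eta=\eta_1+\eta_2+\eta_3<0.12$.

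Since $\eta+\gamma<1$, we have $c_1+c_2+c_3=0$. Let $W_0$ be the set on which $i$ would decide $b$ under the constant reports $c_h$. It is a sign class of $\chi_i$, so $\mu[W_0]=\frac12$.

On $W\setminus W_0$, at least two reports differ from their constants. Therefore
$$U[W\setminus W_0]\le\sum_{h<h'}\eta_h\eta_{h'}\le\frac{\eta^2}3.$$
If exactly one report differs from its constant, then $i$ decides $\bot$. By the condition on lines,
$$U[W_0\setminus W]\ge\sum_h\Big(\frac{\eta_h}3-\sum_{h'\ne h}\eta_h\eta_{h'}\Big)\ge\frac{\eta-2\eta^2}3.$$
Hence
$$\mu[W]-\frac12\le\frac{\eta^2}{3(1-\varepsilon)}-\frac{\eta-2\eta^2}{3(1+\varepsilon)}\le0.\qquad∎$$

*Proof of Theorem 5.1(3).* Suppose that there is such an equilibrium. By [3, Theorem 3.1], its decision is the XOR of all inputs. Let $R_0$ be the run in which all inputs are $0$, and let $R_j$ be the run in which only client $j$ has input $1$. Let $s_j$ be the first round in which the messages of $R_0$ and $R_j$ differ. The differing messages of that round are sent by $j$. Let $S_j$ be the set of hubs that receive them.

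Among any four subsets of a three-element set, one contains another. So there are distinct clients $i,j$ such that either $s_i<s_j$, or $s_i=s_j$ and $S_j\subseteq S_i$. Let $R_{ij}$ be the run in which exactly $i$ and $j$ have input $1$. Its messages agree with those of $R_0$ before round $s_i$. In round $s_i$ only the hubs in $S_i$ receive different messages, and each of them receives a different message from $i$.

The coalition $V\setminus\{i\}$ plays $R_0$ against $i$ if $I_i=0$, and $R_{ij}$ if $I_i=1$. This is feasible. Through round $s_i$, the messages to $i$ are the same in both runs. In round $s_i+1$ only the hubs in $S_i$ have to distinguish the runs, and they already know $I_i$. In that round they also inform the other hubs. Both runs decide $0$, so $F_0(V\setminus\{i\})=1$, contradicting Lemma 2.3. ∎

## 6 Discussion

Rings and complete networks represent two of the three ways in which a synchronous network can withstand large coalitions. The third is to place many agents between two relays that cannot consult each other in time. Theorem 3.1 shows that there is no fourth. Its proof uses only agreement and termination, so it applies to coin tossing as well.

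Section 5 shows why the timing condition of RIS stops being sufficient once inputs are secret-shared. Each message that an agent receives may be independent of its input, while the messages together are not.

Several questions remain open:

- The largest resilience of a network with parameter $w$ lies between $2^{\Omega(w)}$ and $2^{O(w^4\log w)}$. What is the correct exponent?
- Which families of unbounded degree have *exact* equilibria against unboundedly large coalitions? Theorem 5.1 suggests that three common neighbors play the role that two play in Theorem 4.1.
- Which individual networks have an $(n-1)$-resilient equilibrium, and how hard is it to recognize them?
- Does randomized $(n-1)$-resilient consensus imply randomized RIS? We have refuted only the converse.
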